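# THE MINIMAX NUMBER OF ADAPTIVE RESTARTS FOR RECOVERING THE SOLUTION SET OF A HIGH-DIMENSIONAL NONLINEAR SYSTEM UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many restarts of a root-finder are needed to recover the solutions of a nonlinear system on $\mathbb R^q$ to expected Hausdorff error $\varepsilon$, when each initial point may depend on earlier runs. The system has at most $k$ solutions, which lie in a ball of radius $R$ and are $\Delta\ge0$ apart. Its residual determines the distance to the solution set within a fixed factor $\kappa>1$, and the root-finder returns a solution within the distance that the residual certifies. Put $\Lambda=\log(kR/\varepsilon)$ and $L=\log(R/\max(\Delta,\varepsilon))$. When $L\to\infty$ and $\Lambda\log^2\Lambda=o(q)$, we prove that the minimax number of restarts is asymptotic to
$$(k-1)(1-\kappa^{-2})\,q\kappa^q\,L(\Lambda-L/2).$$
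The lower bound holds for all adaptive restart policies, and a form of basin hopping attains it. Independent restarts need $e^{q(L-O(1))}$ runs in the worst case under every sampling measure.

## 1 INTRODUCTION

We study the cost of recovering the solution set $\pi^*$ of $g(x)=0$ when $g:\mathbb R^q\to\mathbb R^q$ is available through a simulation estimator $G_m$ with sample size $m$. The method of random restarts (MRR) fixes $G_m$, runs a root-finder from $r$ independent initial points, and reports the solutions reached. Pasupathy (2019) analyzes MRR for a fixed problem whose estimator converges at rate $1/\beta(m)$. That paper concludes that the expected Hausdorff error inherits this rate once $r$ exceeds roughly $\log\beta(m)/\rho_*$, where $\rho_*$ is the smallest probability of an attraction region.

The analysis assumes a two-sided error bound (Assumption $A_3'$), which we read with point-to-set distances:
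$$t_2\operatorname{dist}(x,\Pi_m^*)\le\|G_m(x)\|\le t_2'\operatorname{dist}(x,\Pi_m^*).$$
Here $\Pi_m^*$ is the zero set of $G_m$. Neither $\kappa=t_2'/t_2$ nor $q$ appears in the recommended number of restarts. The paper leaves their role open and suggests tilting the sampling measure to equalize the attraction regions. This raises two questions.

- How far can the number of restarts be reduced, uniformly over problems with a given $\kappa$, by a better measure or by adaptive initial points?
- Is the factor $\log\beta(m)$ caused by independent sampling, or must every policy pay it?

We answer both in high dimension, for root-finders that return a solution within the distance $\|G_m(x)\|/t_2$ certified by the error bound. This stipulation on the root-finder is ours.

The closest earlier results concern recovering a point set from nearest-neighbor queries. Har-Peled et al. (2016) allow approximate answers. Their upper bound is linear in $k$ and logarithmic in the spread of the points, with an unspecified factor exponential in the dimension. For exact answers, Black and So (2026), following Prabhu and Woodruff (2024), show that the worst case over compact domains is of order $k$ times the kissing number. They list approximate answers as an open question. Our bounds also apply to $\kappa$-approximate nearest-neighbor oracles with queries anywhere in $\mathbb R^q$, where they identify the base of the exponential, the remaining factors, and the leading constant. In simulation optimization, Jaiswal and Larson (2021) give a multistart method that finds all local minima with high probability.

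### 1.1 Contributions

Let $r^*$ be the minimax number of restarts, defined in Section 2, and write
$$N=(1-\kappa^{-2})\,q\kappa^q,\qquad \Lambda=\log\frac{kR}{\varepsilon},\qquad L=\log\frac{R}{\max(\Delta,\varepsilon)}.$$

(i) For fixed $\kappa>1$, with $L\to\infty$ and $\Lambda\log^2\Lambda=o(q)$, we prove that $r^*\sim(k-1)NL(\Lambda-L/2)$ (Propositions 3 and 5). In this regime no policy avoids the factor $\log\beta(m)$. Without separation, that factor becomes $\frac12\log^2\beta(m)$.

(ii) The factor $\Lambda$ eventually saturates. For $k\le q$, $L\ge1$ and large $q$, a deterministic policy needs only $O(k^2NL\,q\log q)$ restarts (Proposition 6). For separated solutions, this stays bounded as $m$ grows.

(iii) When $L$ is large, no sampling measure makes MRR competitive in the worst case (Proposition 7).

### 1.2 Organization

Section 2 gives the model. Section 3 proves the lower bound, and Section 4 gives the matching policy and its consequences. Section 5 concludes.

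## 2 PRELIMINARIES

We condition on the sample path and divide $G_m$ by $t_2$. Given $k\ge2$, a *problem* is a function $G:\mathbb R^q\to\mathbb R^q$ with zero set $\pi$, together with a Borel root-finder $A:\mathbb R^q\to\pi$, satisfying the following.

- $B_1$. The set $\pi$ has between $1$ and $k$ points. They have norm at most $R$ and are pairwise at least $\Delta\ge0$ apart.
- $B_2$. $\operatorname{dist}(x,\pi)\le\|G(x)\|\le\kappa\operatorname{dist}(x,\pi)$ for all $x$.
- $B_3$. $\|A(x)-x\|\le\|G(x)\|$ for all $x$.

Our policies use only $B_1$ and the consequence
$$\|A(x)-x\|\le\kappa\|x-z\|\quad\text{for every }z\in\pi.\tag{1}$$

A *restart* at $x$ reveals $A(x)$, $G(x)$, and any derivatives of $G$ that exist at $x$. A *policy* knows $q,k,\kappa,R,\Delta,\varepsilon$, makes one or more restarts adaptively and possibly at random, and returns the set $\hat\pi$ of solutions reached. Among policies with $\mathrm E[\mathbb H(\hat\pi,\pi)]\le\varepsilon$ on every problem, $r^*$ is the infimum of the worst-case expected number of restarts. Here $\mathbb H$ is Hausdorff distance.

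### 2.1 Notation and Terminology

Limits are taken as $q\to\infty$ with $\kappa>1$ fixed. The other parameters may vary with $q$, always with $\log k=o(q)$. Constants $c,C$ and those in $O(\cdot)$ depend only on $\kappa$. The terms $o(1)$ are uniform over problems and points.

We write $V(x,t)$ for a closed ball, $U$ for a uniform unit vector, and $\Gamma$ for a standard Gaussian vector. The standard normal distribution function, density and law are $\Phi,\phi,\gamma$. We use the cap bound $\Pr\{\langle U,e\rangle\ge a\}\le e^{-qa^2/2}$ for unit vectors $e$ and $a\ge0$.

### 2.2 A Scale-Invariant Measure

Let $\omega$ be the area of the unit sphere, and put $\nu(dy)=dy/(\omega\|y\|^q)$. Under $\nu$, the direction of $y$ is uniform and $\log\|y\|$ has Lebesgue measure. The Poisson kernel of the ball gives $\mathrm E\|e+\rho U\|^{-q}=(1-\rho^2)^{-1}$ for a unit vector $e$ and $\rho<1$. Hence, for $0<a<1$ and $x\ne0$,
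$$\nu(V(x,a\|x\|))=\int_0^a\frac{\rho^{q-1}}{1-\rho^2}\,d\rho\le\frac{a^q}{q(1-a^2)}.\tag{2}$$
At $a=1/\kappa$ the right side is $1/N$. Also, for $0\le a<1$ and Borel $B$,
$$\int\Pr\{y+a\|y\|U\in B\}\,\nu(dy)=\nu(B).\tag{3}$$
Indeed, if $U'$ is the direction of $y$, then $U'+aU$ is rotation invariant. The perturbation therefore gives a uniform direction and an independent translation of $\log\|y\|$.

## 3 A LOWER BOUND FOR ALL POLICIES

Suppose a restart at $x$ returns a solution at the origin. By (1), this excludes other solutions from the interior of $V(x,\|x\|/\kappa)$. We show that no arrangement of these balls excludes substantially more than a random one.

This is a relative of the partial covering problem of Erdős et al. (1964). Hoehner and Kur (2026) treat $e^{o(\sqrt q)}$ antipodal spherical caps using the inequality of Šidák (1967). We need exponentially many balls, no symmetry, and very small uncovered probabilities.

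We begin with a one-sided form of Šidák's inequality. Its centering and tilting idea comes from Szarek and Werner (1999), Nakamura and Tsuji (2025), and Mulgund (2026). We include a direct proof of the form we use.

**Proposition 1** Let $\psi(t)=\sup_{a\in\mathbb R}\{-\log\Phi(t-a)-a^2/2\}$. For finitely many unit vectors $u_i$ and numbers $t_i>0$,
$$\Pr\{\langle\Gamma,u_i\rangle<t_i\text{ for all }i\}\ge\exp\Big(-\sum_i\psi(t_i)\Big).$$
Moreover, $0\le\psi(t)\le(1+o(1))(1-\Phi(t))$ as $t\to\infty$.

*Proof.* For a convex polyhedron $Q$, put $\Psi(Q)=\inf_v\mathrm E[e^{\langle v,\Gamma\rangle}1_Q(\Gamma)]$. Then $\Psi(\mathbb R^q)=1$ and $\Psi(Q)\le\Pr\{\Gamma\in Q\}$. By induction and rotation, it suffices to prove $\Psi(Q\cap\{x_1<t\})\ge e^{-\psi(t)}\Psi(Q)$ for $t>0$.

Fix $v$. The function $F(x)=\mathrm E[e^{\langle v,\Gamma\rangle}1_Q(\Gamma)\mid\Gamma_1=x]$ is log-concave, because marginals preserve log-concavity (Prékopa 1973). For every $a$, we have $\Psi(Q)\le\int Fe^{-ax}\,d\gamma$. If $\int_{-\infty}^tF\,d\gamma=0$, letting $a\to\infty$ gives $\Psi(Q)=0$.

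Otherwise, choose $a$ and $b>0$ such that $D=F-be^{ax}$ is $\gamma$-orthogonal to $1$ and $x$ on $(-\infty,t)$. This is possible because the mean of a normal $(a,1)$ variable conditioned to lie below $t$ ranges over $(-\infty,t)$. We claim that
$$D\le0\text{ on }(t,\infty),\qquad\int_{-\infty}^te^{-ax}D\,d\gamma\le0.\tag{4}$$
If $D$ vanishes almost everywhere below $t$, this follows from concavity of $\log F-ax$. If not, the interval $\{D>0\}$ has endpoints $-\infty<x_1<x_2<t$, since otherwise some nonzero affine function would share the sign of $D$ on $(-\infty,t)$. Let $l$ be the affine function agreeing with $e^{-ax}$ at $x_1$ and $x_2$. Convexity gives $(e^{-ax}-l)D\le0$, and (4) follows.

By (4), $\Psi(Q)\le\int Fe^{-ax}\,d\gamma\le b$. Thus
$$\int_{-\infty}^tF\,d\gamma=be^{a^2/2}\Phi(t-a)\ge e^{-\psi(t)}\Psi(Q).$$
Taking the infimum over $v$ proves the first assertion.

For the second, $a=0$ shows that $\psi\ge0$. Values $a\le t^{-2}$ contribute at most $-\log\Phi(t-t^{-2})\sim1-\Phi(t)$. For large $t$, all other values contribute at most zero. Indeed, if $t^{-2}\le a\le t/2$, then $-\log\Phi(t-a)\le-\log\Phi(t/2)\le t^{-4}/2$. If $a\ge t/2$, then $\Phi(t-a)\ge\phi(a-t/2+1)\ge e^{-a^2/2}$. □

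The next result assigns each restart a total weight of at most about $1/N$. To find a solution hidden near $y$ with failure probability $e^{-\theta}$, a policy must place weight about $\theta$ at $y$.

**Proposition 2** Let $\Theta\to\infty$ with $\Theta\log^2\Theta=o(q)$, and let $K=4\kappa/(\kappa-1)$. For large $q$ there are random points $Z_y$, $y\ne0$, with $\|Z_y-y\|\le\|y\|/2$, and a function $W(x,y)\ge0$, such that the following hold.

(i) $W(x,y)=0$ unless $1/K\le\|x\|/\|y\|\le K$.

(ii) For every finite set $X$, every $y\ne0$, and every $\theta\le\Theta-1$,
$$\Pr\{\kappa\|x-Z_y\|>\|x\|\text{ for all }x\in X\}\ge\tfrac12e^{-\theta}\Big(1+\theta-\sum_{x\in X}W(x,y)\Big).$$

(iii) $\int W(x,y)\,\nu(dy)\le(1+o(1))/N$ for every $x$.

*Proof.* Put $b=4K\sqrt{\log\Theta}$, $\sigma=b\|y\|/q$, and $q_-=q-4\sqrt{q\Theta}$. Let $\mathcal E=\{q_-\le\|\Gamma\|^2\le2q\}$. We use the lower-tail bound $\Pr\{\|\Gamma\|^2\le q-2\sqrt{qt}\}\le e^{-t}$ (Laurent and Massart 2000) and Chernoff's bound for the upper tail. They give
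$$\Pr(\mathcal E^c)\le e^{-4\Theta}+e^{-q/8}\le\tfrac12e^{-\Theta}.$$
Let $Z_y$ be $y+\sigma\Gamma$ conditioned on $\mathcal E$. Then $\|Z_y-y\|\le\|y\|/2$ for large $q$.

Call $(x,y)$ *comparable* if the inequalities in (i) hold. For other pairs, the triangle inequality gives $\kappa\|x-Z_y\|>\|x\|$ surely, and we set $W=0$. For a comparable pair, write $\tau=\|x\|/\kappa$ and $D=\|x-y\|$. Call the pair *deep* if $D^2<\tau^2-\sigma^2q/4$, and then set $W=\Theta$. For the remaining pairs $D>0$, and we set
$$u=\frac{x-y}{D},\qquad t=\frac{D^2-\tau^2+\sigma^2q_-}{2\sigma D},\qquad W=\psi(t).$$
Since $q_-\ge q/2$ and $D\le(K+1)\|y\|$,
$$t\ge\frac{\sigma q}{8D}\ge\frac{b}{8(K+1)}\to\infty.\tag{5}$$
Expanding the square gives
$$\|y+\sigma\Gamma-x\|^2=\tau^2+2\sigma D\,(t-\langle\Gamma,u\rangle)+\sigma^2(\|\Gamma\|^2-q_-).\tag{6}$$

To prove (ii), let $w=\sum_{x\in X}W(x,y)$. If $w\ge\Theta$, the right side of (ii) is nonpositive. Otherwise no pair is deep. By (6), the desired event occurs on $\mathcal E$ whenever $\langle\Gamma,u\rangle<t$ for all comparable $x\in X$. Proposition 1 bounds its probability below by
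$$e^{-w}-\Pr(\mathcal E^c)\ge\tfrac12e^{-w}\ge\tfrac12e^{-\theta}(1+\theta-w).$$

To prove (iii), fix $x\ne0$. Deep pairs have $D^2<\tau^2(1-b^2/(4qK^2))$. By (2), they contribute at most $\Theta e^{-b^2/(8K^2)}/N=1/(\Theta N)$.

For the other comparable pairs, (5) and Proposition 1 give $W\le(1+o(1))\Pr\{\langle\Gamma,u\rangle\ge t\}$. Put $Y=(\|\Gamma\|^2-q_-)_+$ and $\lambda=K^2\kappa^2b^2/(2q)$. Since $\|y\|\le K\kappa\tau$, identity (6) shows that $\langle\Gamma,u\rangle\ge t$ implies
$$y+\sigma\Gamma\in V\big(x,\tau\sqrt{1+2\lambda Y/q}\big).\tag{7}$$
Choose $C_0$, depending only on $\kappa$, with $\Pr\{\|\Gamma\|^2>C_0q\}\le\kappa^{-2q}$. The comparable $y$ have $\nu$-measure $2\log K$, so this event contributes $o(1/N)$.

Now condition on a value $\|\Gamma\|^2\le C_0q$. The ball in (7) does not depend on $y$, and both $b\|\Gamma\|/q$ and $\lambda Y/q$ are $o(1)$. By (3) and (2), the $\nu$-integral of the conditional probability of (7) is at most $(1+o(1))e^{\lambda Y}/N$. Finally,
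$$\mathrm E[e^{\lambda Y}]\le e^{-4\Theta}+e^{-\lambda q_-}(1-2\lambda)^{-q/2}=o(1)+\exp\big(4\lambda\sqrt{q\Theta}+O(q\lambda^2)\big).$$
This tends to $1$, because $\lambda=O(q^{-1}\log\Theta)$ and $\Theta\log^2\Theta=o(q)$. □

**Proposition 3** Suppose $L\to\infty$.

(i) If $\Lambda\log^2\Lambda=o(q)$, then $r^*\ge(1-o(1))(k-1)NL(\Lambda-L/2)$.

(ii) Without that restriction, $r^*\ge c\,kNL\min(\Lambda,q/\log^3q)$ for large $q$.

*Proof.* Apply Proposition 2 with $\Theta=\Lambda+1$ for (i), and with $\Theta=q/\log^3q$ for (ii). Note that $\Lambda\ge L$, and put $h=\lceil k/\Lambda\rceil$. Choose a set $S$ of $k-h$ *decoys* of norm $R/2$, pairwise more than $R/2$ apart. A greedy choice supplies at least $e^{q/8}$ such points, by the cap bound.

Given a finite set $H$ of *hidden* points, let $A(x)$ be a point of $S\cup H$ attaining
$$\min\{\operatorname{dist}(x,S),\ \kappa\operatorname{dist}(x,H)\},$$
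with ties broken lexicographically. Put $G(x)=x-A(x)$ if $A(x)\in S$, and $G(x)=\kappa(x-A(x))$ otherwise. The zero set is $S\cup H$, and $B_2$ and $B_3$ hold. The root-finder is one Newton step on the active affine piece.

Draw distinct decoys $s_1,\dots,s_h$ uniformly at random. Independently, draw iid points $y_1,\dots,y_h$ from $\nu$ normalized on the shell
$$2L\max(\Delta,\varepsilon)\le\|y\|\le R/(4K).$$
This shell has $\nu$-measure $L'=L-O(\log L)$. Set $z_j=s_j+Z_{y_j}$, using independent perturbations. Let $P_j$ be the problem with $H=\{z_1,\dots,z_j\}$. The solution nearest to $z_j$ is $s_j$, at a distance between $\|y_j\|/2$ and $3R/32$. Thus $B_1$ holds, and missing $z_j$ causes an error of at least $\|y_j\|/2$.

Take a policy with expected error at most $\varepsilon$ and at most $r$ expected restarts on every problem. Let $X$ be its set of initial points on $P_{h-1}$. Let $\mathcal F$ be the event that this run finds all $h-1$ hidden points. Markov's inequality gives $\Pr(\mathcal F)\ge1-1/L$. Define
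$$w=\sum_{x\in X}W(x-s_h,y_h),\qquad\theta=\min\Big(\Theta-1,\ \log\frac{h\|y_h\|}{8\varepsilon}\Big).$$
Given $P_{h-1}$ and the run, $s_h$ is uniform on $k-2h+1$ decoys and $y_h$ retains its law. A point $x$ gives positive weight only to a decoy within distance $R/4$, and there is at most one. Proposition 2(iii) therefore yields
$$\mathrm E[w]\le\frac{(1+o(1))\,r}{(k-2h+1)NL'}.\tag{8}$$

Let $\mathcal M$ be the event that $\kappa\|x-z_h\|>\|x-s_h\|$ for all $x\in X$. On $\mathcal M$, the problems $P_{h-1}$ and $P_h$ agree near every point of $X$. With the same internal randomness, the two runs then coincide. On $\mathcal F\cap\mathcal M$, the only hidden point missed on $P_h$ is thus $z_h$.

The events "$z_j$ is the only hidden point missed on $P_h$" are disjoint, and the indices are exchangeable. Together with Proposition 2(ii), this gives
$$\varepsilon\ge h\,\mathrm E\big[\tfrac12\|y_h\|1_{\mathcal F\cap\mathcal M}\big]\ge4\varepsilon\,\mathrm E\big[e^\theta1_{\mathcal F\cap\mathcal M}\big]\ge2\varepsilon\,\mathrm E\big[1_{\mathcal F}(1+\theta-w)\big].$$
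Since $\theta\ge0$ is independent of $\mathcal F$, we obtain
$$\mathrm E[w]\ge\Pr(\mathcal F)(1+\mathrm E[\theta])-\tfrac12\ge(1-o(1))\mathrm E[\theta].$$
Also $k-2h+1=(1-o(1))(k-1)$. Hence (8) gives $r\ge(1-o(1))(k-1)NL\,\mathrm E[\theta]$.

The variable $\log(h\|y_h\|/(8\varepsilon))$ is uniform on an interval with midpoint $\Lambda-L/2+O(\log\Lambda)$. In case (i) it equals $\theta$, which proves (i). In case (ii) it exceeds $\Lambda/3$ with probability at least $1/2$, so $\mathrm E[\theta]\ge\frac12\min(\Theta-1,\Lambda/3)$. □

The functions $G$ above are discontinuous between attraction regions. Replacing $G$ by $\|G\|e_1$ and keeping $A$ gives $\kappa$-Lipschitz examples with the same proof.

## 4 AN OPTIMAL POLICY AND THE CHOICE OF THE NUMBER OF RESTARTS

The matching policy restarts from perturbations of known solutions, as in basin hopping (Wales and Doye 1997). Its analysis uses the density $\operatorname{dist}(x,S)^{-q}$. An analogous integral governs certified Lipschitz optimization up to dimension-dependent factors (Bachoc et al. 2021).

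Put $\alpha=2\sqrt{\log(kq)/q}=o(1)$. Given a point $z$ and a set $H$ of at most $k$ points, call a unit vector $u$ *typical for* $(z,H)$ if $|\langle u,s-z\rangle|\le\alpha\|s-z\|$ for all $s\in H$. By the cap bound, a uniform unit vector of $\mathbb R^q$, or of any hyperplane through the origin, is typical with probability $1-o(1)$.

**Proposition 4** Let $\emptyset\ne S\subset H$ and $d=\operatorname{dist}(z,S)>0$. There is a Borel set $T$ of points $x=z+\rho u$, with $u$ typical for $(z,H)$, on which
$$\rho=\frac{(1+o(1))\,d}{\sqrt{\kappa^2-1}},\qquad\kappa\rho<\operatorname{dist}(x,S)\le(1+o(1))\kappa\rho.\tag{9}$$
For a number $p=(1-o(1))/N$ depending only on $q,k,\kappa$, it satisfies
$$\int_T\frac{dx}{\omega\operatorname{dist}(x,S)^q}\ge p.\tag{10}$$
For large $q$, the part of $T$ where $\operatorname{dist}(x,S)-\kappa\rho\ge cd/q$ contributes at least $1/(3N)$.

*Proof.* Take $z=0$ and fix a typical $u$. For $s\in S$, put $\alpha_s=\langle u,s\rangle/\|s\|$ and $f_s(y)=1-2\alpha_sy+y^2$. Then $\|\rho u-s\|^2=\rho^2f_s(\|s\|/\rho)$. For positive $y$, we have $f_s(y)>\kappa^2$ exactly when
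$$y>y_s:=\alpha_s+\sqrt{\alpha_s^2+\kappa^2-1}=(1+o(1))\sqrt{\kappa^2-1}.$$
Put $\rho_u=\min_{s\in S}\|s\|/y_s$. Let $T$ consist of the points $\rho_ue^{-w}u$ with $u$ typical and $0<w<q^{-1/2}$.

On this range, $f_s(y_se^w)=\kappa^2+(2+o(1))(\kappa^2-1)w$. Each $f_s$ increases beyond $y_s$, and $\|s\|/\rho\ge y_se^w$, with equality for a minimizing $s$. Therefore
$$\operatorname{dist}(x,S)^2/\rho^2=\kappa^2+(2+o(1))(\kappa^2-1)w.\tag{11}$$
This proves (9). In polar coordinates, the integral in (10) is at least
$$(1-o(1))\kappa^{-q}\int_0^{q^{-1/2}}e^{-(1+o(1))(1-\kappa^{-2})qw}\,dw=\frac{1-o(1)}{N}.$$
For the last assertion, restrict to $w\ge1/q$ and use (11). □

Fix the parameters
$$\eta=(1-\kappa^{-2})^{-1/2},\quad\zeta=\tfrac12\sqrt{\min(1,\log\kappa)},\quad\xi=\zeta^2/8,\quad\delta=\max(\Delta,\varepsilon/2).$$
Let $M=O(L)$ be the number of scales $d_j=\delta(1+\xi)^j\le2R$, $j\ge0$. Put
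$$\theta(t)=\log\frac{16kMt}{\varepsilon},\quad J=\int_{\delta/2}^{4R}\theta(t)\frac{dt}{t},\quad n=\lceil J/p\rceil,\quad n'=\lceil e^{2\zeta^2q}\rceil.$$

**Multiscale Hopping:**

1. Restart from the origin. Keep the set $S$ of all solutions reached, and stop at once if $|S|=k$.
2. Take an unprocessed $s\in S$ and make $n$ *hops*. A hop is a restart from $x=s+\eta tU$, where $t$ has density $\theta(t)/(Jt)$ on $[\delta/2,4R]$.
3. Whenever a hop returns a new solution, make $n'$ *refinements*. These are restarts from $x+\zeta\kappa^{-1}\|x-s\|U$.
4. Repeat until every member of $S$ has been processed, and return $\hat\pi=S$.

All random draws are independent. Step 3 is needed because a hop that lands near one missing solution may return another.

**Proposition 5** Fix $\kappa>1$. If $L\to\infty$ and $\Lambda\log^2\Lambda=o(q)$, then over problems satisfying $B_1$–$B_3$,
$$r^*=(1+o(1))\,(k-1)(1-\kappa^{-2})\,q\kappa^q\,L(\Lambda-L/2).$$
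Multiscale Hopping attains this bound.

*Proof.* Proposition 3 gives the lower bound. The policy makes at most $1+(k-1)(n+n')$ restarts. This is the asserted number, since $n'\le\kappa^{q/2}+1$ and $J=(L+O(1))(\Lambda-L/2+O(\log L))$.

To bound the error, fix $z\in\pi$ and a scale $d=d_j$. Let $\mathcal B=\{d\le\operatorname{dist}(z,\hat\pi)\le(1+\xi)d\}$. We claim that
$$\Pr(\mathcal B)\le2e^{-\theta(d/2)}.\tag{12}$$
Call a hop from $s$ to $x=z+\rho u$ a *hit* if $u$ is typical for $(z,\pi)$ and
$$\rho\le\frac{(1+2\xi)d}{\sqrt{\kappa^2-1}},\qquad\kappa\rho<\operatorname{dist}(x,S),\qquad\|x-s\|\le\tfrac32\kappa\rho,$$
where $S$ is the set known just before the hop. Let $p_i$ be the conditional probability, given the past, that hop $i$ is a hit.

On $\mathcal B$, every member of $\hat\pi$ has been fully processed. Apply Proposition 4 to $\hat\pi\subset\pi$, and assign each point of $T$ to a nearest $s\in\hat\pi$. The current set is always contained in $\hat\pi$. So by (9), the points assigned to $s$ lie in the hit region of every hop from $s$. At these points $t=(1+o(1))\operatorname{dist}(z,\hat\pi)\in[d/2,4R]$, and the hop density is at least $\theta(d/2)/(J\omega\|x-s\|^q)$. Hence, on every path in $\mathcal B$,
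$$\sum_ip_i\ge np\,\theta(d/2)/J\ge\theta(d/2).$$
The process $\exp(\sum_{i\le l}p_i)\,1\{\text{no hit through hop }l\}$ is a supermartingale, because $(1-p_i)e^{p_i}\le1$. Thus $\mathcal B$ occurs without a hit with probability at most $e^{-\theta(d/2)}$.

Now condition on the history through the first hit. By (1), that hop returns a new solution. So either all $k$ solutions are known, which rules out $\mathcal B$, or refinements follow. A refinement starts from $x'=x+\lambda U$, with $\zeta\rho\le\lambda\le\frac32\zeta\rho$. Write $U=-au+\sqrt{1-a^2}\,u'$, where $u'$ is a uniform unit vector in $u^\perp$, independent of $a$. The density of $a$ is proportional to $(1-a^2)^{(q-3)/2}$, so
$$\Pr\{a\ge\zeta\}=(1-\zeta^2)^{q/2+o(q)}\ge e^{-\zeta^2q}.$$
With probability at least $\frac12e^{-\zeta^2q}$, we therefore have both $a\ge\zeta$ and $u'$ typical for $(z,\pi)$. In that case $v=x'-z$ satisfies
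$$\|v\|^2\le(1-\tfrac34\zeta^2)\rho^2,\qquad|\langle v,s'-z\rangle|\le2\alpha\rho\|s'-z\|\quad(s'\in\pi).$$
Note that $(1+2\xi)^2(1-\frac34\zeta^2)\le e^{-\zeta^2/4}$. Hence every $s'\in\pi$ with $\|s'-z\|\ge d$ satisfies
$$\begin{aligned}\|x'-s'\|^2-\kappa^2\|v\|^2&=\|s'-z\|^2-2\langle v,s'-z\rangle-(\kappa^2-1)\|v\|^2\\&\ge\big(1-e^{-\zeta^2/4}-o(1)\big)\|s'-z\|^2>0.\end{aligned}$$
By (1), this refinement returns a solution at distance less than $d$ from $z$, which rules out $\mathcal B$. All $n'$ refinements fail with probability at most $\exp(-\frac12e^{\zeta^2q})$. This is below $e^{-\theta(d/2)}$, since $\theta(d/2)=O(\Lambda)=o(q)$. We have proved (12).

A nonzero error is at least $\Delta$, so an error below $\delta$ is at most $\varepsilon/2$. Summing (12) gives
$$\mathrm E[\mathbb H(\hat\pi,\pi)]\le\frac\varepsilon2+\sum_{z\in\pi}\sum_j2d_j\cdot\frac{2\varepsilon}{8kMd_j}\le\varepsilon.\qquad\square$$

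We now return to simulation. Suppose the sample-path problems satisfy $B_1$–$B_3$ almost surely, and $\mathrm E[\mathbb H(\Pi_m^*,\pi^*)]=O(1/\beta(m))$. By the triangle inequality, Multiscale Hopping with $\varepsilon=1/\beta(m)$ preserves this rate. Conversely, a policy that guarantees the rate uniformly must do so for the noiseless problems $G_m=g$, to which Proposition 3 applies.

Fix $k$ and $R$, and let $\beta=\beta(m)\to\infty$ with $\log\beta\,(\log\log\beta)^2=o(q)$. The optimal relationship between restarts and sample size is then
$$r^*\sim\begin{cases}(k-1)N\log(R/\Delta)\log\beta,&\text{if }\log(R/\Delta)\to\infty\text{ and }\log(R/\Delta)=o(\log\beta),\\[2pt]\frac12(k-1)N\log^2\beta,&\text{if }\Delta=0.\end{cases}$$
For $\beta(m)=\sqrt m$, the second expression is $\frac18(k-1)N\log^2m$.

Some restriction on $\Lambda$ is necessary in Proposition 5. We show this by a random covering argument in the manner of Rogers (1957).

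**Proposition 6** Let $k\le q$ and $L\ge1$, with $q$ large in terms of $\kappa$. There is a deterministic policy with error at most $\varepsilon$ that uses at most $Ck^2NL\,q\log q$ restarts. If $\varepsilon<\Delta$, it returns $\pi$ exactly.

*Proof.* Let $S$ be the current set of solutions, initially $\{A(0)\}$. Consider the $O(L)$ scales $d=2^j\max(\Delta,\varepsilon)\le2R$, $j\ge0$. The set $\{z:d\le\operatorname{dist}(z,S)\le2d\}$ contains a $(d/q^2)$-net of size at most $k(5q^2)^q$.

From each $s\in S$, draw $n_0=\lceil CNq\log q\rceil$ points $s+\eta tU$, with $t$ log-uniform on $[d/2,4d]$. Fix a net point $z$. By the last assertion of Proposition 4, some draw $x$ has $\operatorname{dist}(x,S)-\kappa\|x-z\|\ge cd/q$, except with probability at most $\exp(-n_0/(3N\log8))$. For large $C$, some realization works for every net point, and we fix one at each scale.

Since $\kappa d/q^2<cd/q$, every $z$ with $\max(\Delta,\varepsilon)\le\operatorname{dist}(z,S)\le2R$ now has a chosen point $x$ with $\kappa\|x-z\|<\operatorname{dist}(x,S)$. Restart from all chosen points. If no new solution appears, (1) shows that no such $z$ is a solution, and we stop. Otherwise, enlarge $S$ and repeat. There are at most $k$ rounds, each with $O(kLn_0)$ restarts. □

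For fixed $k$ and $L\to\infty$, Propositions 3, 5 and 6 thus place $r^*$ within a factor $O(\log^4q)$ of $NL\min(\Lambda,q)$, however small $\varepsilon$ is. We end with the comparison to independent restarts.

**Proposition 7** Let $d=\max(\Delta,2\varepsilon)<R$. If MRR, with any fixed sampling measure and $r$ restarts, has expected error at most $\varepsilon$ on every problem, then
$$r\ge\tfrac12\big((\kappa-1)(R/d-1)\big)^q.$$

*Proof.* Use the construction of Proposition 3 with one hidden point $z$, uniform in $V(0,R-d)$, and one decoy $z+de_1$. The attraction region of $z$ lies in $V(z,d/(\kappa-1))$. Each restart therefore finds $z$ with probability at most $((\kappa-1)(R/d-1))^{-q}$. Missing $z$ causes an error of $d\ge2\varepsilon$, so $z$ must be found with probability at least $1/2$. □

## 5 SUMMARY AND CONCLUDING REMARKS

Under $B_1$–$B_3$, in the regime of Proposition 5, we have determined the minimax number of restarts including its leading constant. Adaptivity reduces the dependence on dimension from at least $e^{q(L-O(1))}$ to $q\kappa^q$. It cannot remove the logarithmic dependence on sample size until $\log\beta(m)$ is nearly of order $q$. These worst-case statements complement the fixed-problem analysis of Pasupathy (2019).

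Three questions remain.

(i) We do not determine the sharp order of $r^*$ once $\Lambda$ is of order $q/\log^2q$ or larger.

(ii) Our policies use $B_3$ and may start outside the ball containing the solutions. Other root-finders or constrained initial points could change the answer.

(iii) The hard problems are piecewise affine or Lipschitz. Bounds on higher derivatives might permit fewer restarts.
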